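# Worst-Case Limits of Weighted Fused Penalties for Block Recovery in Multiple Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu and Liu recently gave an exact screening rule for the common blocks of $K$ Gaussian graphical models estimated with a clustered penalty. We determine how weak a dependence this rule can separate from noise, and how much can be gained by reweighting the penalty. Our results are asymptotic. They concern a planted model with $p$ features of unit variance, $p^{o(1)}$ disjoint correlated pairs, $n\gg\log p$ observations per class, and $K\log K=o(\log p)$.

Suppose that each planted covariance has magnitude between $\theta$ and $2\theta$ in every class, with arbitrary signs. The worst-case threshold for recovering the blocks is $n=4\theta^{-2}\log p$ for separate graphical lassos, and it is $K$ times smaller for the group penalty. We prove that weighted $\ell_1$ penalties on entries and on pairwise differences of classes gain at most a factor of four. The weights must be common to all feature pairs, but may be chosen after seeing the data. The clustered penalty attains the factor four as $K\to\infty$.

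We also find the exact threshold of the clustered penalty for every covariance profile, together with one tuning that attains it for all profiles. When the profile occurs in every order of the classes, no reweighting improves this threshold by more than a universal factor.

**Keywords:** Gaussian graphical model, clustered structure, screening rule, sample complexity, modulo orientation

## 1 Introduction

Gaussian graphical models describe conditional dependence through the zeros of a precision matrix. When the data come from $K$ related classes, the matrices are often estimated jointly, in the hope that a dependence too weak to see in one class becomes visible across several. Given sample covariance matrices $S^1,\dots,S^K$, the joint graphical lasso [3] solves

$$
\min_{\Theta^1,\dots,\Theta^K\succ0}\ \sum_{k=1}^K\big(-\log\det\Theta^k+\langle S^k,\Theta^k\rangle\big)+\sum_{i\ne j}\phi(\Theta_{[ij]}),\tag{1}
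$$

where $\Theta_{[ij]}=(\Theta^1_{ij},\dots,\Theta^K_{ij})^\top$. We study the *weighted fused penalties*

$$
\phi_w(y)=\sum_{k=1}^K w_{0k}|y_k|+\sum_{1\le k<l\le K}w_{kl}|y_k-y_l|,\qquad w\ge0.\tag{2}
$$

The choice $w_{0k}=\mu_1$, $w_{kl}=\mu_2$ is the clustered penalty of Danaher et al. [3]. Fusing only consecutive classes gives the model of Yang et al. [23].

The connected components of a single graphical lasso can be found by thresholding [13, 22]. This fact was extended to two fused classes in [3] and to consecutive fusion in [23]. Wang, Liu and Liu [21] treated the clustered penalty for all $K$. They showed that its solution is block diagonal for a given partition exactly when every pair $i,j$ in different blocks satisfies

$$
\Big|\sum_{k\in B}S^k_{ij}\Big|\le |B|\mu_1+|B|(K-|B|)\mu_2\qquad\text{for all }B\subseteq\{1,\dots,K\}.\tag{3}
$$

They observed that the rule finds few blocks when $\mu_1,\mu_2$ are small, and asked for more widely applicable screening strategies.

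Since (3) is exact, different common blocks can only come from a different penalty. Small parameters let noise merge the blocks, while large parameters erase true dependence. We ask when some parameters avoid both errors, and whether the other weights in (2) do better.

Several statistical results are close to this question. Tan et al. [18] studied recovery of the components of a single graph. Thresholds for union support recovery with group penalties appear in [7, 14], and rates for multiple graphical models appear in [5]. Ren et al. [17] gave optimal tests for one edge across several Gaussian networks, including a test based on the Euclidean norm across classes. Li and Li [8] obtained minimax estimation rates for multitask regression with all-pairs fusion, using a group penalty for selection. We know of no earlier lower bound for block recovery that covers all weights in (2).

Our contributions concern the planted model and asymptotic regime of Section 2.2.

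1. We find the exact recovery threshold of the clustered penalty (Theorem 2). For every signal above the threshold, it suffices to take parameters slightly larger than
$$
\mu_1=\frac{\tau}{\sqrt K},\qquad \mu_2=\frac{\tau}{K+\sqrt K},\qquad\text{where }\tau=2\sqrt{\frac{\log p}{n}}.
$$
2. For dependence present in every class with arbitrary signs, no weights in (2) reduce the worst-case sample size by more than a factor of four, relative to separate estimation. The clustered penalty attains this factor as $K\to\infty$ (Theorem 3). The best possible factor over all estimators is $K$ (Theorem 5).
3. For any list of covariances that occurs in every order of the classes, the clustered penalty is within a universal factor of the best weights (Theorem 4). We also give a bound for typical orders, with a polylogarithmic loss. Even a covariance that equals $\theta$ in some classes and zero in the others can force all weights to use order $\sqrt K$ times more samples than necessary.

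Section 2 collects the preliminaries. Section 3 constructs signals that a given screening rule cannot see. Section 4 derives the thresholds, Section 5 evaluates them on three examples, and Section 6 concludes.

**Notation.** Let $V=\{1,\dots,K\}$ with $K\ge2$. For $x\in\mathbb R^K$ and $B\subseteq V$, write $x(B)=\sum_{k\in B}x_k$, $\bar x=x(V)/K$ and $r(x)=\max_kx_k-\min_kx_k$. The indicator vector of $B$ is $\mathbf 1_B$. Vectors defined on a subset of $V$ are extended by zero. A *rearrangement* of $x$ is a vector obtained by permuting its coordinates.

## 2 Preliminaries

### 2.1 The screening rule for a general penalty

The *estimated blocks* are the connected components of the union of the $K$ estimated graphs. For a seminorm $\phi$, put
$$
C_\phi=\partial\phi(0)=\{x:\langle x,y\rangle\le\phi(y)\text{ for all }y\}.
$$
The next statement is the common form of the rules in [3, 21, 23]; see also [20].

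**Lemma 2.1.** *Let $\phi$ be a seminorm, and let each $S^k\succeq0$ have a positive diagonal. If (1) has a solution, it is unique, and the estimated blocks are the components of the graph with edge set $\{ij:S_{[ij]}\notin C_\phi\}$. A solution exists if $\phi$ is a norm.*

*Proof.* Uniqueness follows from strict convexity. Fix a partition of the features. If the solution is block diagonal, so are its inverse matrices. The optimality condition then gives $-S_{[ij]}\in C_\phi=-C_\phi$ for all pairs in different blocks.

Conversely, suppose these inclusions hold, and set the entries of the solution outside the blocks to zero. By Fischer's inequality, no determinant decreases. Each deleted term $\langle S_{[ij]},\Theta_{[ij]}\rangle+\phi(\Theta_{[ij]})$ is nonnegative. By uniqueness, the solution was already block diagonal.

If $\phi$ is a norm, choose $\eta\in(0,1)$ with $\eta S_{[ij]}\in C_\phi$ for all $i\ne j$. The objective is then at least the unpenalized objective for the positive definite matrices $(1-\eta)S^k+\eta\operatorname{Diag}(S^k)$, where $\operatorname{Diag}$ keeps only the diagonal. That objective has compact sublevel sets. ∎

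Regard $w$ as a weighted graph on $V\cup\{0\}$. For $B\subseteq V$, let $c_w(B)$ be the total weight of the edges leaving $B$. By the sum rule for subdifferentials, $x\in C_{\phi_w}$ exactly when some flow with capacities $w$ has net outflow $x_k$ at each $k\in V$. By the max-flow min-cut theorem, this is equivalent to

$$
|x(B)|\le c_w(B)\qquad\text{for all }B\subseteq V.\tag{4}
$$

When the graph is connected, the dual norm of $\phi_w$ is therefore
$$
\|x\|_w=\max_{\emptyset\ne B\subseteq V}\frac{|x(B)|}{c_w(B)}.
$$

Call $w$ *admissible* if $c_w(B)\ge\sqrt{|B|}$ for all $B\subseteq V$. After scaling, this is what the rule needs in order to discard all noise (Lemma 4.2). For admissible $w$, the Cauchy–Schwarz inequality gives

$$
\|x\|_w\le\|x\|_2.\tag{5}
$$

### 2.2 The planted model

Put $\tau=2\sqrt{(\log p)/n}$. Take a list $u^1,\dots,u^L$ of nonzero *profiles* in $\mathbb R^K$ with $\tau\|u^\ell\|_\infty<1$, and take $L$ disjoint *planted pairs* of features. The covariance matrices $\Sigma^k$ have unit diagonal, and $\Sigma_{[ij]}=\tau u^\ell$ on the $\ell$-th planted pair. All other pairs are *null*, meaning that $\Sigma_{[ij]}=0$. The true blocks are the planted pairs and the remaining singletons.

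The classes are independent. Class $k$ supplies $n+1$ independent Gaussian observations with covariance $\Sigma^k$, and $S^k$ is their centered sample covariance with divisor $n$. All limits are taken under

$$
p\to\infty,\qquad n/\log p\to\infty,\qquad K\log K=o(\log p),\qquad \log L=o(\log p).\tag{6}
$$

The number $K$ may be fixed or growing, and the profiles may depend on $p$. Throughout, $\varepsilon\in(0,1/2)$ is fixed.

A solution makes a *false merge* if an estimated block contains a null pair. It *misses* a planted pair if it places the two features in different blocks. A penalty *recovers the blocks* if (1) has a solution with neither error.

### 2.3 Three results on graphs

We use the following published theorems.

**Splitting-off (Lovász [9, Problem 6.53]).** Let $d\ge2$, and let $v$ be a vertex of even degree in a $d$-edge-connected multigraph with at least three vertices. The edges at $v$ can be paired so that replacing each pair $av,vb$ by $ab$, and deleting $v$, leaves a $d$-edge-connected multigraph.

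**Modulo orientations (Lovász, Thomassen, Wu and Zhang [11]).** For odd $q\ge3$, every $(3q-3)$-edge-connected multigraph has an orientation in which outdegree and indegree are congruent modulo $q$ at every vertex.

**Congestion approximation (Räcke [16]; see also [12]).** There is an absolute constant $C$ such that every connected weighted graph $w$ on $V\cup\{0\}$ has a family $\mathcal F$ of at most $K^C$ nonempty subsets of $V$ satisfying

$$
\|x\|_w\le C\log K\,\max_{B\in\mathcal F}\frac{|x(B)|}{c_w(B)}\qquad\text{for all }x\in\mathbb R^K.\tag{7}
$$

This is the single-commodity form of Räcke's theorem, with $\mathcal F$ consisting of the cuts of his decomposition trees. We use it only for the statements about typical rearrangements.

## 3 Signals hidden by the screening rule

In this section, we bound the norm $\|\cdot\|_w$ on suitable signals for every admissible $w$. We begin with the clustered weights, among which there is a single best choice. Let $w^*$ have $\mu_1=1/\sqrt K$ and $\mu_2=1/(K+\sqrt K)$. Its norm is

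$$
\|x\|_*=\max_{\emptyset\ne B\subseteq V}\frac{|x(B)|}{f(|B|)},\qquad f(b)=\frac b{\sqrt K}+\frac{b(K-b)}{K+\sqrt K}.\tag{8}
$$

**Lemma 3.1.** *The weights $w^*$ are admissible, and all admissible clustered weights $w$ satisfy $\|\cdot\|_w\le\|\cdot\|_*$. Moreover,*

$$
\|x\|_*\ge\max\{\sqrt K|\bar x|,\ \|x\|_\infty\}.\tag{9}
$$

*Proof.* For clustered weights and $|B|=b$, the ratio $c_w(B)/b=\mu_1+(K-b)\mu_2$ is affine in $b$. The affine function $f(b)/b$ agrees with the convex function $b^{-1/2}$ at $b=1$ and $b=K$. It therefore dominates $b^{-1/2}$ on $[1,K]$. Any affine function that dominates $b^{-1/2}$ at the two endpoints also dominates $f(b)/b$ on $[1,K]$. Finally, (9) follows by taking $B=V$ and $B=\{k\}$. ∎

For general weights we need several lemmas. **In Lemmas 3.2–3.7, we assume only that $c_w(B)\ge1$ for all nonempty $B\subseteq V$.** The first lemma replaces $w$ by a regular graph.

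**Lemma 3.2.** *Let $U\subseteq V\cup\{0\}$ be nonempty and of even size, and let $d\ge3$ be odd. There is a loopless, $d$-regular, $d$-edge-connected multigraph $H$ on $U$ such that, for every $B\subseteq V$, at most $d\,c_w(B)+3(K+1)^2$ edges of $H$ leave $B\cap U$.*

*Proof.* The support of $w$ is connected. Pair the vertices of $U$, join each pair by a path, and add these paths modulo two. This gives an edge set $J$ whose vertices of odd degree are exactly those of $U$.

Form a multigraph $G$ with $2\lceil dw_e/2\rceil$ copies of each edge $e$, and one more copy if $e\in J$. The multiplicity lies between $dw_e$ and $dw_e+3$. For each $v\in U$, add a new vertex $v'$ joined to $v$ by $d$ parallel edges. Then $G$ is $d$-edge-connected, and every original vertex has even degree.

Split off the original vertices one at a time, deleting loops as they arise. These operations preserve the parities of the remaining degrees and do not increase them. The resulting graph $H$ on the new vertices is $d$-edge-connected with degrees at most $d$, so it is $d$-regular.

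The edges of $H$ correspond to edge-disjoint walks in $G$. If an edge leaves $\{v':v\in B\cap U\}$, its walk uses an original edge leaving $B$. There are at most $d\,c_w(B)+3(K+1)^2$ such edges. Identifying $v'$ with $v$ finishes the proof. ∎

Orientations of $H$ now produce signals. The passage from modulo orientations to vertex signs in part (b) follows Jaeger's idea of balanced valuations [6].

**Lemma 3.3.**

*(a) There is $x\in\mathbb R^K$ with $1/2\le|x_k|\le1$ for all $k$ and $\|x\|_w\le1$.*

*(b) For each $U\subseteq V$ of even size, there is $s\in\{-1,1\}^U$ with $s(U)=0$ and $\|s\|_w\le3$.*

*Proof.* Orient any subset of the edges of a graph $H$ from Lemma 3.2. Let $g_v$ be the outdegree minus the indegree of $v$. Then $g$ sums to zero over $U$, and

$$
|g(B)|\le d\,c_w(B)+3(K+1)^2\qquad\text{for all }B\subseteq V.\tag{10}
$$

(a) Let $U$ be whichever of $V$ and $V\cup\{0\}$ has even size. Take a maximum cut of $H$. At least half the edges at each vertex cross this cut, since otherwise moving the vertex would enlarge it. Orient all crossing edges from one side to the other. Then $d/2\le|g_v|\le d$. Let $d\to\infty$ and take a limit point of $g/d$, restricted to $V$. By (10), it has the required properties.

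(b) We may assume $U\ne\emptyset$. Take $d=3q-2$ with $q\ge3$ odd, and give $H$ a modulo $q$ orientation. Each $g_v$ is odd, is divisible by $q$, and satisfies $|g_v|<3q$. Hence $g_v=\pm q$. Some sign vector $s=g/q$ occurs for infinitely many $q$. Dividing (10) by $q$ and passing to the limit gives $|s(B)|\le3c_w(B)$. ∎

The next lemma applies the binary rounding argument of Lovász, Spencer and Vesztergombi [10].

**Lemma 3.4.** *Let $U\subseteq V$, and let $z\in[0,1]^U$ have an integer sum. There is $A\subseteq U$ with $|A|=z(U)$ and $\|\mathbf 1_A-z\|_w\le3$.*

*Proof.* Suppose first that $2^jz$ is integral for some $j\ge1$. Its coordinate sum is even, so it has an even number of odd coordinates. Apply Lemma 3.3(b) to those coordinates, and replace $z$ by $z+2^{-j}s$. The new vector lies in $[0,1]^U$, has the same sum, and is integral after multiplication by $2^{j-1}$. Repeating this step gives a $0/1$ vector at distance at most $3\sum_{j\ge1}2^{-j}=3$.

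The vectors in $[0,1]^U$ with a given integer sum form a polytope with $0/1$ vertices, so its dyadic points are dense. There are finitely many sets $A$, and the general case follows by taking a limit. ∎

In particular, for positive integers $a_1+a_2=|U|$, we can partition $U$ into sets $U_1,U_2$ of these sizes with $\|\mathbf 1_{U_1}-\frac{a_1}{|U|}\mathbf 1_U\|_w\le3$. Call this a *balanced split*. For any $m_1,m_2$ and $m=(a_1m_1+a_2m_2)/|U|$, it satisfies

$$
\|m_1\mathbf 1_{U_1}+m_2\mathbf 1_{U_2}-m\mathbf 1_U\|_w
=|m_1-m_2|\,\Big\|\mathbf 1_{U_1}-\frac{a_1}{|U|}\mathbf 1_U\Big\|_w\le3|m_1-m_2|.\tag{11}
$$

A *placement* of a list of $|U|$ numbers is a vector on $U$ having those numbers as its coordinates. The *range* of the list is its maximum minus its minimum.

**Lemma 3.5.** *A list with mean $m$, range $r$ and at most $2^j$ distinct values has a placement $x$ on any $U\subseteq V$ of the right size with $\|x-m\mathbf 1_U\|_w\le3jr$.*

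*Proof.* Use induction on $j$. The claim is trivial if $r=0$. Otherwise, divide the list at a threshold into two nonempty lists, each with at most $2^{j-1}$ distinct values. Their ranges sum to at most $r$, and their means differ by at most $r$. Take a balanced split and place the two lists inductively. By (11), the total error is at most $3r+3(j-1)r$. ∎

To remove the factor $j$, we move small errors to another set of classes and cancel them there.

**Lemma 3.6.** *Let $N,R\subseteq V$ be disjoint and nonempty, and put $h=\mathbf 1_N-\frac{|N|}{|R|}\mathbf 1_R$. For every vector $e$ on $N$, there is a vector $e'$ on $R$ with*
$$
e'(R)=e(N),\qquad \|e'\|_\infty\le\frac{|N|}{|R|}\|e\|_\infty,\qquad \|e-e'\|_w\le\|e\|_\infty\|h\|_w.
$$

*Proof.* Take a flow with capacities $\|h\|_w\,w$ and net outflows $h$. Its net outflow at vertex $0$ is zero because $h(V)=0$. Discard cycles and decompose the flow into directed paths from $N$ to $R$. Multiply the flow on each path that starts at $k$ by $e_k$.

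The new flow has net outflows $e-e'$ for some $e'$ on $R$ with the same sum as $e$. Each vertex of $R$ originally received $|N|/|R|$ units, which gives the bound on $e'$. On each edge, the new flow has magnitude at most $\|e\|_\infty$ times the old one, which gives the last bound. ∎

**Lemma 3.7.** *Every list with mean $m$ and range $r$ has a placement $x$ on any $U\subseteq V$ of the right size with $\|x-m\mathbf 1_U\|_w\le56r$.*

*Proof.* Use induction on $|U|$. The case $r=0$ is trivial, so assume that the minimum is $0$ and the maximum is $1$. Partition $[0,1]$ into eight equal intervals, and let $I$ be one containing the most entries. Divide the list as follows:

- $G_1$ consists of the entries in $I$ and its adjacent intervals.
- $G_2$ consists of the entries in a most populated remaining interval.
- $G_3$ consists of all other entries.

Write $a_i$ and $m_i$ for the size and mean of $G_i$. Since $G_1$ cannot contain both $0$ and $1$, we have $a_1\ge a_2\ge1$. Also $a_3\le5a_2$. All of $G_1$ lies on one side of the interval of $G_2$, and at least a third of $G_1$ lies at distance at least $1/8$ from it. Hence

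$$
|m_2-m_1|\ge1/24.\tag{12}
$$

*Step 1: place $G_3$.* Suppose $a_3>0$. Take a balanced split $U=N\cup R$ with $|N|=a_3$. Let $m_R$ be the mean of $G_1\cup G_2$, and put $\lambda=a_2/|R|\le1/2$.

Partition $[0,1]$ into $128$ equal intervals, and replace each entry of $G_3$ by the mean of the entries of $G_3$ in its interval. Lemma 3.5 gives a placement $y$ of this new list on $N$ with $\|y-m_3\mathbf 1_N\|_w\le21$. Restoring the entries gives a placement $y+e$ of $G_3$, where $e(N)=0$ and $\|e\|_\infty\le1/128$.

*Step 2: move the error to $R$.* The vector in Lemma 3.6 is
$$
h=\frac{|U|}{|R|}\Big(\mathbf 1_N-\frac{a_3}{|U|}\mathbf 1_U\Big).
$$
Since $|U|/|R|\le7/2$, we have $\|h\|_w\le21/2$. We obtain $e'$ on $R$ with

$$
e'(R)=0,\qquad\|e'\|_\infty\le\frac{5\lambda}{128}\le\frac\lambda{24},\qquad\|e-e'\|_w\le1.\tag{13}
$$

If $a_3=0$, take $N=\emptyset$, $R=U$ and $y=e=e'=0$, and omit the terms containing $m_3$ below.

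*Step 3: cancel the error.* Put $z=\lambda\mathbf 1_R-e'/(m_2-m_1)$. By (12) and (13), $z\in[0,1]^R$ and $z(R)=a_2$. Lemma 3.4 gives $R_2\subseteq R$ of size $a_2$ with $\|\mathbf 1_{R_2}-z\|_w\le3$. For $R_1=R\setminus R_2$,
$$
m_1\mathbf 1_{R_1}+m_2\mathbf 1_{R_2}-m_R\mathbf 1_R=(m_2-m_1)(\mathbf 1_{R_2}-z)-e'.
$$

*Step 4: place $G_1$ and $G_2$.* Their ranges are at most $3/8$ and $1/8$. Place them inductively as $x^1$ on $R_1$ and $x^2$ on $R_2$. The placement $x=y+e+x^1+x^2$ satisfies
$$
\begin{aligned}
x-m\mathbf 1_U={}&(m_3\mathbf 1_N+m_R\mathbf 1_R-m\mathbf 1_U)+(y-m_3\mathbf 1_N)+(e-e')\\
&+(m_2-m_1)(\mathbf 1_{R_2}-z)+(x^1-m_1\mathbf 1_{R_1})+(x^2-m_2\mathbf 1_{R_2}).
\end{aligned}
$$
Its norm is at most $3+21+1+3+56(3/8+1/8)=56$. ∎

**Remark 1.** A recent preprint [15] proves the strong thin tree conjecture. Lemma 3.7, with another universal constant, can also be deduced from that theorem by ordering the entries along a tour of a thin tree so that the centered partial sums stay bounded. The proof above is independent of [15].

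Define $\kappa(u)=3/2$ if $u$ takes two values equally often, $\kappa(u)=3$ for any other $u$ with at most two values, and $\kappa(u)=56$ otherwise. We can now state the main result of this section.

**Theorem 1.** *Let $w$ be admissible and $u\in\mathbb R^K$.*

*(a) Some rearrangement $v$ of $u$ satisfies $\|v\|_w\le\sqrt K|\bar u|+\kappa(u)\,r(u)$.*

*(b) For an absolute constant $C_0$, a uniformly random rearrangement $v$ satisfies*
$$
\|v\|_w\le\sqrt K|\bar u|+C_0(\log K)^{3/2}\,r(u)
$$
*with probability at least $1-1/K$.*

*Proof.* By (5), $\|\bar u\mathbf 1_V\|_w\le\sqrt K|\bar u|$. It remains to bound $v^0=v-\bar u\mathbf 1_V$, and we may assume $r(u)>0$. The three cases of (a) follow from Lemmas 3.3(b), 3.5 and 3.7, respectively.

For (b), Hoeffding's inequality for sampling without replacement [4] gives
$$
\mathbb P\big(|v^0(B)|>t\,r(u)\sqrt{|B|}\big)\le2e^{-2t^2}.
$$
Take $t^2=\frac12\log(2K|\mathcal F|)=O(\log K)$ and a union bound over the family $\mathcal F$ in (7). The claim follows from (7) and $c_w(B)\ge\sqrt{|B|}$. ∎

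## 4 Thresholds for block recovery

### 4.1 The noise in the sample covariances

We first show that the null vectors $S_{[ij]}$ lie in a ball of radius about $\tau$ and nearly reach its boundary in every cut direction. The probability inequalities used here can be found in [2, 19].

**Lemma 4.1.** *Fix $\delta\in(0,1)$. Under (6), the following hold together with probability tending to one.*

*(a) Every null pair satisfies $\|S_{[ij]}\|_2\le(1+\delta)\tau$.*

*(b) For every nonempty $B\subseteq V$, some null pair satisfies $S_{[ij]}(B)\ge(1-\delta)\tau\sqrt{|B|}$.*

*(c) Every planted pair satisfies $\|S_{[ij]}-\Sigma_{[ij]}\|_2\le\delta\tau$.*

*Proof.* We may represent $S^k$ as the uncentered covariance of $n$ independent $N(0,\Sigma^k)$ observations. Products of standard normal variables are uniformly subexponential. Bernstein's inequality therefore gives an absolute $c>0$ such that

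$$
\mathbb P\big(|\langle y,S_{[ij]}-\Sigma_{[ij]}\rangle|>t\big)\le2e^{-cnt^2}\tag{14}
$$

for all $i,j$, all unit vectors $y$, and $0<t\le1$. Apply (14) to coordinate vectors. Since $\log(Kp^2)=o(n)$, there is a sequence $\eta\to0$ such that, with probability tending to one,

$$
\max_{i,j,k}|S^k_{ij}-\Sigma^k_{ij}|\le\eta.\tag{15}
$$

(a) For a null pair, condition on the observations of feature $i$. The coordinates of $S_{[ij]}$ are then independent centered normals with variances $S^k_{ii}/n$. If all $S^k_{ii}\le1+\eta$, Gaussian concentration gives
$$
\|S_{[ij]}\|_2\le\sqrt{(1+\eta)/n}\,(\sqrt K+t)
$$
except with probability $e^{-t^2/2}$. Take $t=(2+\delta)\sqrt{\log p}$ and a union bound over fewer than $p^2$ pairs. Since $K=o(\log p)$, this proves (a).

(b) Choose disjoint sets $I,J$, each of $\lfloor p/3\rfloor$ features outside the planted pairs. Condition on the observations in $J$, and assume that (15) holds for indices in $J$. For fixed $B$, the variables
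$$
T_{ij}=S_{[ij]}(B)/\sqrt{|B|},\qquad i\in I,\ j\in J,
$$
are jointly centered Gaussian, with
$$
\operatorname{Cov}(T_{ij},T_{i'j'})=\frac{\mathbf 1\{i=i'\}}{n|B|}\sum_{k\in B}S^k_{jj'}.
$$
Their variances are at most $(1+\eta)/n$. The difference of any two has variance at least $2(1-2\eta)/n$.

Compare them with $\lfloor p/3\rfloor^2$ independent $N(0,(1-2\eta)/n)$ variables. The Sudakov–Fernique inequality gives $\mathbb E\max T_{ij}\ge(1-o(1))\tau$, uniformly in $B$. For large $p$, Gaussian concentration then gives
$$
\mathbb P\big(\max T_{ij}<(1-\delta)\tau\big)\le p^{-\delta^2/3}.
$$
A union bound over $2^K=p^{o(1)}$ sets proves (b).

(c) Apply (14) with $t=\delta\tau/2$ to a $1/2$-net of the unit sphere having at most $5^K$ points. The total failure probability is at most $2L\,5^Kp^{-c\delta^2}\to0$. ∎

The next lemma holds on one event for all penalties. This is why our lower bounds cover weights chosen from the data, for example by cross validation.

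**Lemma 4.2.** *Put $\delta=\varepsilon/4$. On the event of Lemma 4.1, the following hold.*

*(a) If the solution for $\phi_w$ exists and makes no false merge, then $w'=w/((1-\delta)\tau)$ is admissible. The solution misses every planted pair whose profile satisfies $\|u\|_{w'}\le1-\varepsilon$.*

*(b) Let $\phi$ be a norm whose dual norm satisfies $\|\cdot\|_\circ\le\|\cdot\|_2$. If $\|u^\ell\|_\circ\ge1+\varepsilon$ for all $\ell$, then the penalty $(1+\varepsilon/2)\tau\phi$ recovers the blocks.*

*Proof.* (a) By Lemma 2.1, every null vector $S_{[ij]}$ satisfies (4). Lemma 4.1(b) then shows that $w'$ is admissible. For a planted pair as in the statement, (5) and Lemma 4.1(c) give
$$
\|S_{[ij]}\|_w=\frac{\|S_{[ij]}\|_{w'}}{(1-\delta)\tau}\le\frac{1-\varepsilon+\delta}{1-\delta}<1.
$$
Both features are therefore isolated in the graph of Lemma 2.1.

(b) Null pairs satisfy $\|S_{[ij]}\|_\circ\le(1+\delta)\tau$, and planted pairs satisfy $\|S_{[ij]}\|_\circ\ge(1+\varepsilon-\delta)\tau$. The threshold $(1+\varepsilon/2)\tau$ lies strictly between these numbers. Apply Lemma 2.1. ∎

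### 4.2 The clustered penalty

**Theorem 2.** *Consider the planted model under (6), with $\|\cdot\|_*$ given by (8).*

*(a) If $\min_\ell\|u^\ell\|_*\ge1+\varepsilon$, then the clustered penalty with*

$$
\mu_1=\frac{(1+\varepsilon/2)\tau}{\sqrt K},\qquad\mu_2=\frac{(1+\varepsilon/2)\tau}{K+\sqrt K}\tag{16}
$$

*recovers the blocks with probability tending to one.*

*(b) If $\min_\ell\|u^\ell\|_*\le1-\varepsilon$, then, with probability tending to one, no $\mu_1,\mu_2\ge0$ recover the blocks.*

*Proof.* Part (a) follows from Lemma 4.2(b), since $w^*$ is admissible. For (b), suppose that a solution makes no false merge. The weights $w'$ in Lemma 4.2(a) are then admissible and clustered. By Lemma 3.1, $\|u^\ell\|_{w'}\le1-\varepsilon$ for some $\ell$, so that pair is missed. ∎

For $\mu_2=0$, admissibility means $\mu_1\ge1$. The same argument shows that separate graphical lassos with a common parameter have threshold $\min_\ell\|u^\ell\|_\infty=1$.

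### 4.3 Arbitrary weights

**Theorem 3.** *Consider the planted model under (6).*

*(a) If $0<\rho\le1/2-\varepsilon$, there is a list of profiles with $\log L=O_\varepsilon(K\log K)$ and $\rho\le|u_k^\ell|\le2\rho$ for all $k,\ell$ such that, with probability tending to one, no weights $w\ge0$ recover the blocks.*

*(b) If $\rho\ge(1+\varepsilon)(1/2+K^{-1/2})$ and $|u^\ell_k|\ge\rho$ for all $k,\ell$, then the clustered penalty (16) recovers the blocks with probability tending to one.*

*Proof.* (a) Put $M=\lceil\sqrt K/\varepsilon\rceil$. Plant all $(2M+2)^K$ vectors with entries in $\{\pm\rho(1+j/M):0\le j\le M\}$. Given admissible weights $w'$, take $x$ from Lemma 3.3(a). The entries of $2\rho x$ have magnitudes in $[\rho,2\rho]$, so some planted profile $u$ satisfies $\|u-2\rho x\|_2\le\varepsilon$. By (5),
$$
\|u\|_{w'}\le2\rho+\varepsilon\le1-\varepsilon.
$$
Lemma 4.2(a) shows that every solution without a false merge misses a pair.

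(b) In each profile, some $b\ge K/2$ entries have the same sign. Hence
$$
\|u^\ell\|_*\ge\frac{\rho b}{f(b)}\ge\frac{\rho}{1/2+K^{-1/2}}\ge1+\varepsilon,
$$
and Theorem 2(a) applies. ∎

The profiles in Theorem 3(a) may have many distinct values. The next theorem applies to any prescribed values, including exactly clustered ones.

**Theorem 4.** *Under (6), plant the $K!$ rearrangements of a nonzero profile $u$, counted with multiplicity.*

*(a) If $\sqrt K|\bar u|+\kappa(u)r(u)\le1-\varepsilon$, then, with probability tending to one, no weights $w\ge0$ recover the blocks. This holds in particular if*
$$
\|u\|_*\le\frac{1-\varepsilon}{1+2\kappa(u)}.
$$

*(b) If $\sqrt K|\bar u|+C_0(\log K)^{3/2}r(u)\le1-\varepsilon$, then, with probability tending to one, every solution for a penalty (2) either makes a false merge or misses at least a fraction $1-1/K$ of the planted pairs.*

*Proof.* Apply the two parts of Theorem 1 to the weights $w'$ in Lemma 4.2(a). The last assertion of (a) follows from (9) and $r(u)\le2\|u\|_\infty$. ∎

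By Theorems 2 and 4, reweighting lowers the required signal strength by a factor of at most $7$ for two-valued profiles, and at most $113$ in general. Neither factor depends on $K$.

**Remark 2.** The long lists in Theorems 3(a) and 4(a) serve to defeat all weights with one distribution. Against weights fixed in advance, one planted pair suffices. If $w'$ is not admissible, recovery already fails by Lemma 4.2(a). Otherwise, plant the single profile that the proof selects for $w'$.

### 4.4 The limit for all estimators

For comparison, we record the optimal threshold. The role of the Euclidean norm is familiar from [7, 17], and the lower bound is a standard application of Fano's inequality.

**Theorem 5.** *Consider the planted model under (6). If $\min_\ell\|u^\ell\|_2\ge1+\varepsilon$, the group penalty $\phi(y)=(1+\varepsilon/2)\tau\|y\|_2$ recovers the blocks with probability tending to one. If $\min_\ell\|u^\ell\|_2\le1-\varepsilon$, every estimator of the blocks errs with probability at least $\varepsilon-o(1)$ for some location of the planted pairs.*

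*Proof.* The first claim is Lemma 4.2(b). For the second, take a profile $u$ with $\|u\|_2\le1-\varepsilon$. Fix all other planted pairs, and choose the location of this pair uniformly. There are $p^{2-o(1)}$ choices, each giving a different partition. For each choice, the Kullback–Leibler divergence to the model without this pair is
$$
-\frac{n+1}2\sum_{k=1}^K\log(1-\tau^2u_k^2)=(2+o(1))\|u\|_2^2\log p.
$$
Fano's inequality bounds the average error probability below by $1-\|u\|_2^2-o(1)\ge\varepsilon-o(1)$. ∎

## 5 Examples

Write $\theta=\tau\rho$ for the size of a planted covariance. Table 1 gives the critical values of $\rho^2=n\theta^2/(4\log p)$, which is proportional to the sample size per class.

**Table 1.** Thresholds under (6). The first row is a worst case over lists of profiles. In the other rows, all rearrangements are planted, and $K$ is even or a square, respectively. The $o(1)$ terms refer to $K\to\infty$.

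| Covariances of a planted pair | Separate | Clustered | Best weights in (2) | Best estimator |
|---|---|---|---|---|
| Magnitude in $[\theta,2\theta]$ in all classes | $1$ | $1/4+o(1)$ | $1/4+o(1)$ | $1/K$ |
| $\theta$ in half the classes, $-\theta$ in the rest | $1$ | $1/4+o(1)$ | at least $1/9$ | $1/K$ |
| $\theta$ in $\sqrt K$ classes, $0$ in the rest | $1$ | $1-o(1)$ | at least $1/16$ | $1/\sqrt K$ |

The clustered and weighted entries in the first row follow from Theorem 3. For the other two rows, use Theorems 2 and 4 with the following computations.

- In the second row, $\|u\|_*=\rho K/(2f(K/2))$, and $\sqrt K|\bar u|+\kappa(u)r(u)=3\rho$.
- For $u=\rho\mathbf 1_A$ with $|A|=a$, concavity of $f$ gives $\|u\|_*=\rho a/\min\{f(a),\sqrt K\}$. When $a=\sqrt K$, this is $(1+o(1))\rho$, and $\sqrt K|\bar u|+\kappa(u)r(u)\le4\rho$.

These examples give the largest possible orders of loss. By (9), every profile satisfies $\|u\|_2^2\le K\|u\|_*^2$. Every nonnegative profile satisfies
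$$
\|u\|_2^2\le\|u\|_\infty\,u(V)\le\sqrt K\,\|u\|_*^2.
$$
Thus the worst sample-size loss against the best estimator has order $K$ in general, and order $\sqrt K$ without sign changes. For a constant profile, or one supported on a single class, the clustered penalty loses nothing.

The losses in the table can be avoided by a polyhedral penalty whose proximal map is still computed by sorting. Take the sorted $\ell_1$ norm [1]
$$
\phi(y)=\sum_{b=1}^K(\sqrt b-\sqrt{b-1})\,|y|_{(b)},
$$
where $|y|_{(1)}\ge\dots\ge|y|_{(K)}$. Its dual norm is $\max_b b^{-1/2}\sum_{i\le b}|x|_{(i)}$. This is at most $\|x\|_2$, and it is at least $\rho\sqrt a$ when $a$ entries have magnitude at least $\rho$. By Lemma 4.2(b), this penalty attains the last column of Table 1 in all three rows.

## 6 Conclusion

In the planted model under (6), we determined the exact recovery threshold of the screening rule (3) and an optimal tuning. Reweighting the fused terms cannot remove its worst-case loss. For dependence present in every class, it cannot even improve the leading worst-case constant as $K\to\infty$.

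The lower bounds do not cover nonconvex penalties or weights that vary with the feature pair, and they concern block recovery only. For the second row of Table 1, we leave open the best asymptotic constant, which lies between $1/9$ and $1/4$.
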